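\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{invariant}{Invariant}[section]

\newcommand{\hv}{\hat{v}}
\newcommand{\hs}{\hat{s}}
\newcommand{\eps}{\varepsilon}

\title{Approximately Envy-Free Allocation without Knowing the Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In budget-feasible allocation with identical additive valuations, every item has a size and a value, and the agents differ only in their budgets. Known algorithms for envy-freeness up to one item (EF1) consult these budgets. We ask whether the items can be divided fairly without them. We seek one partition of all the items such that, for \emph{every} budget, each agent can afford a subset of her own part that is nearly as valuable as any affordable subset of another agent's part.

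Exact EF1 is impossible in this sense, already for two agents and four items. We show that each of three standard relaxations suffices on its own, with constants independent of the numbers of agents and items. In polynomial time one can compute a partition that is $1/3$-EF1 for all budgets ($1/2$-EF1 for two agents), a partition that is exactly EF1 if an agent may spend twice her budget on her own part, and a partition that is envy-free up to six items. The ratio cannot exceed $1/\varphi$, and the budget factor cannot be less than $\varphi$, where $\varphi\approx1.618$ is the golden ratio. With two kinds of resources instead of one, none of the three relaxations suffices with any constant. Our guarantees concern envy between agents, and not envy towards the pool of items that the agents leave unused.
\end{abstract}

\section{Introduction}

Fair allocation of indivisible items asks for a division of a set $M$ among $n$ agents in which nobody much prefers the share of somebody else. Often an agent can make use of only a limited amount. Consider an agency that splits its catalogue of translation jobs into exclusive lists, one for each of its freelancers. Each job has a fee (value) and a length (size), and each freelancer takes from her list what fits into her free time (budget). The agency wants the lists to be equally attractive. However, it has to draw them up before anybody knows how much time she will have. A list with one long and lucrative job is excellent for a freelancer with a free month, and worthless for one with a free weekend.

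Wu, Li and Gan~\cite{WLG21} introduced an envy notion for such constraints: an agent compares what she has only with those subsets of another bundle that she can afford. Gan, Li and Wu~\cite{GLW21} studied the case of identical valuations, and gave a polynomial-time algorithm whose output is $1/2$-approximately \emph{envy-free up to one item} (EF1). Their algorithm raises a virtual budget for each agent, and uses the true budgets to decide where to stop. The guarantee has since been improved to exact EF1~\cite{BKSS23b,HMZ26,LT26}, again by algorithms that consult the budgets.

With identical valuations, the budgets are the only information that the allocator needs from the agents. This suggests the following question.

\begin{quote}
\emph{Is there a single partition of the items that is approximately envy-free whatever the budgets turn out to be?}
\end{quote}

If all sizes are equal, round robin gives such a partition. In general, each budget induces a different non-additive valuation, and exponentially many valuations may have to be balanced at once. It is not clear that the loss can be bounded independently of the instance. Moreover, even for known budgets it is coNP-complete to verify EF1~\cite{HMZ26}. So there is a second question.

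\begin{quote}
\emph{If such a partition exists, can it be found efficiently?}
\end{quote}

To our knowledge these questions have not been studied. We show that the answer to both is yes.

\subsection{Main Results and Techniques}

Throughout, the agents share one additive valuation and one size function, and every item is placed in some agent's part. We say that a guarantee holds \emph{obliviously} if it holds between every two parts for every budget (Definition~\ref{def:oblivious}). Obliviously EF1 partitions need not exist. There are three usual ways to relax EF1: discount the envied value, augment the budget, or remove more items. Table~\ref{tbl:results} shows that any one of them is enough.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
\hline
relaxation & polynomial time & impossible & with two resources\\
\hline
$\alpha$-EF1 & $\alpha=1/3$ ($1/2$ if $n=2$) & $\alpha>1/\varphi\approx0.618$ & no constant $\alpha>0$\\
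EF1 with augmentation $\beta$ & $\beta=2$ & $\beta<\varphi\approx1.618$ & no constant $\beta$\\
EF$k$ & $k=6$ & $k=1$ & $k=\Omega(\log m)$\\
\hline
\end{tabular}
\caption{\label{tbl:results}Oblivious guarantees for $n\ge2$ agents and $m$ items. The three positive results (Theorems~\ref{thm:third}, \ref{thm:double} and~\ref{thm:six}) use three different partitions. The negative results are Theorems~\ref{thm:golden} and~\ref{thm:two}; the last column is for two agents.}
\end{table}

The first result comes from an exact one: if all values are powers of three, then an obliviously EF1 partition exists. We hand out the items one value class at a time, from the cheapest class upwards. The difficulty is that the errors of different classes add up, while EF1 pays for only one item. We summarize all lower classes by an ordering of the agents, in which a later agent can make up for whatever an earlier agent holds, at a bounded cost in size. The main step is a dealing rule that preserves this summary from one class to the next.

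The other two results group the items by size. If all sizes are powers of two, the category-by-category round robin of Biswas and Barman~\cite{BB18}, run from small to large, turns out to be obliviously EF1. Rounding then gives augmentation $2$. To dispense with augmentation, we split each size class by list scheduling in order of density, and compare two parts at every price per unit of size. The errors form a geometric series, which a constant number of removed items can pay for.

\subsection{Related Work}

EF1 goes back to Lipton et al.~\cite{LMMS04} and Budish~\cite{Bud11}. For known budgets, the work of Gan et al.~\cite{GLW21} was followed by a density-greedy EF2 algorithm for identical valuations~\cite{BKSS23a}, an existence theorem for a notion stronger than EF1~\cite{BKSS23b}, and polynomial-time EF1 algorithms that also allow different valuations~\cite{HMZ26,LT26}. These results also bound envy towards the unallocated items, which a partition fixed in advance cannot do with absolute constants (see Section~\ref{sec:prelim}). Cohen et al.~\cite{CTGW26} study the opposite kind of uncertainty, with known budgets and items that arrive online. There, no constant guarantee is possible in general, even with augmentation.

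The closest work on unknown budgets is that of Disser et al.~\cite{DKMS17}, who pack a single knapsack of unknown capacity. They find an order of the items that is $2$-approximate for every capacity, and $\varphi$-approximate when all densities are equal. Their problem has one agent and no fairness requirement. In ours, each agent chooses freely from her part, and the difficulty lies in forming the parts.

Balancing several valuations at once is a discrepancy problem. General bounds for non-additive valuations~\cite{DF25,HMMS25} grow with the number of valuations, so they give no constant here. When each item is larger than all smaller items together, our requirement becomes EF1 on every prefix of the size order, as studied in temporal fair division~\cite{ELLNT24,CES24}. For identical valuations that special case is solved by giving each item to a poorest agent.

\section{Preliminaries}\label{sec:prelim}

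There are $n\ge2$ agents and a set $M$ of $m$ items. Item $g$ has a rational size $s(g)>0$, a rational value $v(g)>0$, and \emph{density} $v(g)/s(g)$. Items of value zero could be added to any part without affecting our guarantees. Sizes and values extend additively to sets. We write $X+g$ for $X\cup\{g\}$ and $X-g$ for $X\setminus\{g\}$.

\begin{definition}[Oblivious fairness]\label{def:oblivious}
Let $0<\alpha\le1\le\beta$ and let $k\ge1$ be an integer. A partition $(M_1,\dots,M_n)$ of $M$ is \emph{obliviously $\alpha$-EF$k$ with augmentation $\beta$} if, for all agents $i\neq j$ and every $T\subseteq M_j$, there are $S\subseteq M_i$ and $D\subseteq T$ such that
\[
|D|\le k,\qquad s(S)\le\beta\cdot s(T),\qquad v(S)\ge\alpha\cdot v(T\setminus D).
\]
We omit $\alpha$ and $\beta$ when they equal $1$.
\end{definition}

No budget appears in the definition, because the most demanding budget under which $T$ is affordable is $s(T)$ itself.

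Suppose that the partition is obliviously $\alpha$-EF$k$, and let $B_1,\dots,B_n$ be arbitrary budgets. Let agent $i$ keep a most valuable set $X_i\subseteq M_i$ of size at most $B_i$. (This is her own knapsack problem; our running times refer to computing the partition.) Then $(X_1,\dots,X_n)$ is budget-feasible, and it is $\alpha$-EF$k$ between the agents in the sense of~\cite{GLW21,BKSS23a}. The set $X_i$ depends on no budget other than $B_i$. No agent gains by misreporting her budget, even if she may discard items afterwards, since she can only ever obtain a subset of $M_i$.

In~\cite{WLG21,GLW21} the unused items go to a \emph{charity}, and envy towards it is bounded in order to exclude the empty allocation. We exclude it by distributing all items. Envy towards the union of the leftovers cannot be controlled in advance. If the items are identical and only the owner of a smallest part can afford anything, the charity ends up with at least $n-1$ times her value.

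Once the budgets are known, this envy can be removed by the exchanges of Barman et al.~\cite{BKSS23b}, although the independence and incentive properties above may then be lost. While some agent can afford a subset of the charity that she strictly prefers to her bundle, take an inclusion-minimal such subset over all agents, and swap it for the bundle of such an agent. Values only increase, so the process ends. No agent envies an affordable proper subset of a new bundle, so $\alpha$-EF$k$ between the agents is preserved.

\section{Warm Up}\label{sec:warm}

The algorithms of~\cite{GLW21,BKSS23a} repeatedly give a poorest agent a densest item that fits. Without budgets, the obvious attempt is to drop the test of whether the item fits. This gives no guarantee. Take two agents, one item of size $L+1$ and value $L+2$, and $L$ items of size and value $1$. One agent receives the large item and the other receives all the small ones. With budget $L$, the first agent can afford nothing in her own part and all $L$ items of the other. Thus items of very different scales cannot simply be traded against each other.

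A better algorithm cannot reach exact EF1 either, as Table~\ref{tbl:hard} shows.

\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
\hline
item & $z$ & $a$ & $b$ & $c$\\
\hline
value & 10 & 6 & 8 & 10\\
size & 1 & 6 & 8 & 10\\
\hline
\end{tabular}
\caption{\label{tbl:hard}An instance with no obliviously EF1 partition between two agents.}
\end{table}

Suppose that $z$ shares a part with some $g\in\{a,b,c\}$, and let $T=\{z,g\}$. The other agent needs value at least $v(g)$ within size $s(g)+1$. No subset of the two remaining items provides this. Hence $z$ is alone in its part. But then $T=\{a,b,c\}$ is worth at least $14>v(z)$ after the removal of any one item.

The example shows what an algorithm must do. Once an agent holds a small and valuable item, the removal allowed by EF1 is used up, and the others must match the rest of her part in full. They therefore need a lead over her, and this lead must not grow too large.

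\section{Computing an Obliviously 1/3-EF1 Partition}\label{sec:third}

In this section, either $R=3$, or $R=2$ and $n=2$. Scale the values so that the smallest is $1$. The \emph{class} of an item $g$ is $c=\lfloor\log_R v(g)\rfloor$, and its rounded value is $\hv(g)=R^c$. Let $C$ be the largest class. Add $n$ dummy items of class $C+1$, each larger than all real items together. Fix an order of all items by nondecreasing size; the words \emph{first} and \emph{precedes} refer to this order.

\subsection{Heads, Tokens and Scores}

For $0\le c\le C+1$, let $L_c$ be the set of items of class less than $c$. Let $H_c$ consist of the first $n$ items of class at least $c$. We call them the \emph{$c$-heads}, and write $\tau_c$ for the largest of their sizes. We will give one $c$-head to each agent, as in the folklore sweep that colors a planar point set so that every quadrant with at least $n$ points sees all $n$ colors.

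Algorithm~\ref{alg:third} runs in stages $c=0,\dots,C$. The \emph{tokens} of stage $c$ are the items of class $c$ together with the $(c+1)$-heads. A $c$-head of class greater than $c$ is also a $(c+1)$-head. Hence all $c$-heads are tokens of stage $c$, and they are its first $n$ tokens.

In stage $c$, agent $i$ has an \emph{offset} $\pi_i^c\in[0,1)$, and the offsets are distinct. Her \emph{score} is
\[
P_i=\pi_i^c+(\text{number of tokens of stage $c$ that she currently holds}).
\]
Two scores never differ by an integer. An agent is \emph{waiting} if she holds no $(c+1)$-head.

\begin{algorithm}[t]
\small
\caption{Computing an obliviously $1/R$-EF1 partition.\label{alg:third}}
Give one $0$-head to each agent, and set $\pi_i^0\leftarrow(i-1)/n$ for each $i$\;
\For{$c=0,\dots,C$}{
  \tcp{first phase}
  \While{some agent is waiting}{
    Let $g$ be the first unallocated token, and $w$ the waiting agent of lowest score\;
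    \uIf{$g\in H_{c+1}$, or $w$ has the lowest score of all agents}{
      Give $g$ to $w$\;
    }
    \Else{
      Give $g$ to the agent with the highest score below $P_w$\label{ln:below}\;
    }
  }
  Set $\pi_i^{c+1}\leftarrow|\{j:P_j<P_i\}|/n$ for each $i$\;
  \tcp{second phase}
  List the agents by decreasing score; if $R=2$ and the two scores differ by more than $1$, reverse the list\;
  Deal the remaining tokens, in order, cyclically along this list\;
}
{\bf Output} the parts without the dummy items.
\end{algorithm}

\begin{invariant}[Head invariant]
At the start of stage $c$, the allocated items are exactly $L_c\cup H_c$, and each agent $i$ holds exactly one $c$-head, denoted $h_i^c$. The same holds with $c=C+1$ at termination.
\end{invariant}

Indeed, at the start of stage $c$ nobody holds two $(c+1)$-heads, and the remaining ones go to waiting agents. So the number of waiting agents always equals the number of unallocated $(c+1)$-heads. In particular, the first phase ends when the last $(c+1)$-head is allocated, and it is empty if $H_{c+1}=H_c$. Every token allocated by the end of this phase has size at most $\tau_{c+1}$.

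It would be more natural to give the token in Line~\ref{ln:below} to the agent of lowest score. The purpose of our choice is part~(iii) of the next lemma: during the first phase, an agent who has once led another by more than one token is never overtaken by her.

\begin{lemma}\label{lem:scores}
The following hold throughout stage $c$, for all agents $i\ne j$.
\begin{itemize}
\item[(i)] If $i$ is waiting, then $|P_i-P_j|<1$.
\item[(ii)] $P_j<P_i+R$.
\item[(iii)] If $\pi_j^{c+1}<\pi_i^{c+1}$, then $P_j<P_i+1$ during the first phase, and $P_j<P_i$ from the end of the first phase onwards.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Initially all scores lie in $[1,2)$. In a step of the first phase, the recipient has a lower score than every other waiting agent, so afterwards she leads each of them by less than $1$. If she is still waiting after the step, then she had the lowest score of all, and so she leads everybody by less than $1$. No other agent's lead increases.

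(ii) Before a step of the first phase, all scores lie in $(x-1,x+1)$ by (i), where $x=P_w$. The recipient has score at most $x$, so afterwards all scores lie in $(x-1,x+1]$. Thus scores differ by less than $2$ up to the end of the first phase. Cyclic dealing changes the difference of two scores by at most $1$, which settles the case $R=3$. If $R=n=2$, the choice of the list makes the leader's lead alternate between a number in $(0,1)$ and a number in $(1,2)$.

(iii) By the definition of the new offsets, $P_j<P_i$ at the end of the first phase. This persists in the second phase. For $R=3$ the reason is that $i$ comes before $j$ in the list, and for $R=2$ we have just seen it.

Suppose that $P_j>P_i+1$ at some point of the first phase, and consider the first step after which this holds. Its recipient is $j$, and before the step $P_i<P_j\le P_w$. So $i$ is not waiting. By (i), $j$ is not waiting after the step. Every agent $w'$ who is still waiting after the step satisfied, before the step,
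\[
P_i<P_j<P_{w'}<P_i+1,
\]
where the last inequality is (i). Thus, modulo $1$, the three scores occur in the cyclic order $i,j,w'$. Scores modulo $1$ do not change during a stage.

Since $P_j<P_i$ at the end of the first phase, $i$ overtakes $j$ in a later step of this phase. Before that step, $P_i<P_j<P_i+1$. As $i$ is not waiting, she is chosen in Line~\ref{ln:below}, so the next score above hers belongs to a waiting agent $w\neq j$. Hence $P_i<P_w<P_j<P_i+1$. This gives the cyclic order $i,w,j$, a contradiction.
\end{proof}

\subsection{Approximation Ratio Analysis}

\begin{theorem}\label{thm:third}
Let $R=3$, or let $R=2$ and $n=2$. Algorithm~\ref{alg:third} computes an obliviously $1/R$-EF1 partition in polynomial time. If all values are powers of $R$, the partition is obliviously EF1.
\end{theorem}

In the analysis, $M_i$ is the final part of agent $i$, including her dummy item. For a set $X$, let
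\[
\hv_c(X)=\sum_{g\in X}\min\{\hv(g),R^c\}.
\]
We prove two statements by induction on $c$. Both are quantified over all $i\neq j$ and all $T\subseteq M_j\cap L_c$.

\begin{itemize}
\item[$(A_c)$] There is $S\subseteq(M_i\cap L_c)+h_i^c$ with
\[
s(S)\le s(T)+s(h_j^c)\quad\text{and}\quad\hv_c(S)\ge\hv(T).
\]
\item[$(B_c)$] If $\pi_j^c<\pi_i^c$, there is $S\subseteq(M_i\cap L_c)+h_i^c$ with $h_i^c\in S$,
\[
s(S)\le s(T)+s(h_j^c)+\tau_c\quad\text{and}\quad\hv_c(S)\ge\hv(T)+R^c.
\]
\end{itemize}

Statement $(B_c)$ explains the offsets. An agent with the higher offset can match the other agent's cheap items without counting her own $c$-head. The next lemma provides both the induction step and the final guarantee.

\begin{lemma}\label{lem:step}
Let $c\le C$ and assume $(A_c)$ and $(B_c)$. Let $i\ne j$, let $T_0\subseteq M_j\cap L_c$, and let $Y\subseteq M_j$ consist of $p+1\ge1$ tokens of stage $c$. Write $h=h_i^{c+1}$.
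\begin{itemize}
\item[(a)] There is $S\subseteq(M_i\cap L_{c+1})+h$ with
\[
s(S)\le s(T_0)+s(Y)\quad\text{and}\quad\hv_{c+1}(S)\ge\hv(T_0)+pR^c.
\]
\item[(b)] If $\pi_j^{c+1}<\pi_i^{c+1}$, there is $S\subseteq(M_i\cap L_{c+1})+h$ with $h\in S$,
\[
s(S)\le s(T_0)+s(Y)+\tau_{c+1}\quad\text{and}\quad\hv_{c+1}(S)\ge\hv(T_0)+pR^c+R^{c+1}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We measure values in units of $R^c$. Then every token contributes $1$ to $\hv_c$. For $S\subseteq(M_i\cap L_{c+1})+h$ we have
\begin{equation}\label{eq:bonus}
\hv_{c+1}(S)=\begin{cases}\hv_c(S)+R-1&\text{if }h\in S,\\ \hv_c(S)&\text{otherwise.}\end{cases}
\end{equation}
Let $x_1,x_2,\dots$ be the tokens of $i$ and $y_1,y_2,\dots$ those of $j$, both in order. Thus $x_1=h_i^c$ and $y_1=h_j^c$, and all their other tokens have size at least $\tau_c$. We may assume that $Y=\{y_1,\dots,y_{p+1}\}$, since this choice minimizes $s(Y)$.

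Let $\eps=1$ if $\pi_j^c<\pi_i^c$, and $\eps=0$ otherwise. At any moment, $\lfloor P_j-P_i\rfloor+\eps$ equals the number of tokens of $j$ minus the number of tokens of $i$. Hence, for integers $a$ and $r$,
\begin{equation}\label{eq:count}
P_j<P_i+a\ \text{ and $j$ holds at least $r$ tokens}
\ \Longrightarrow\
\text{$i$ holds at least $r-\eps-a+1$ tokens.}
\end{equation}
Apply $(A_c)$ to $T_0$ if $\eps=0$, and $(B_c)$ if $\eps=1$. This gives $S_0\subseteq(M_i\cap L_c)+x_1$ with
\begin{equation}\label{eq:S0}
s(S_0)\le s(T_0)+s(y_1)+\eps\tau_c,\qquad\hv_c(S_0)\ge\hv(T_0)+\eps.
\end{equation}

\paragraph{Part (a).}
If $p=0$, take the set given by $(A_c)$; when $\eps=0$, this is $S_0$. Now let $p\ge1$. By~\eqref{eq:S0}, the size of $S_0$ is covered by $T_0$ and $y_1,\dots,y_{1+\eps}$. We add tokens of $i$ to $S_0$, charging each to a distinct token among $y_{2+\eps},\dots,y_{p+1}$ that it precedes. This ensures the size bound.

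Call an index $q$ with $2\le q\le p+1-\eps$ \emph{good} if $x_q$ exists and precedes $y_{q+\eps}$. If all these indices are good, take
\begin{equation}\label{eq:good}
S=S_0\cup\{x_2,\dots,x_{p+1-\eps}\}.
\end{equation}
Then $\hv_c(S)\ge\hv(T_0)+\eps+(p-\eps)$, as required.

Otherwise, let $q$ be the first index that is not good. Just after $y_{q+\eps}$ is allocated, $i$ holds at most $q-1$ tokens. By~\eqref{eq:count} with $a=1$, we have $P_j>P_i+1$ at that moment. By Lemma~\ref{lem:scores}(i), $i$ is not waiting, so $h\in\{x_1,\dots,x_{q-1}\}$. Take
\[
S=S_0\cup\{x_1,\dots,x_{q-1}\}\cup\{x_r:q\le r\le p+2-\eps-R\}.
\]
Charge $x_r$ to $y_{r+\eps}$ for $2\le r<q$, and charge $x_1$ to $y_{q+\eps}$. For $r\ge q$, charge $x_r$ to $y_{r+\eps+R-1}$. By Lemma~\ref{lem:scores}(ii) and~\eqref{eq:count} with $a=R$, this $x_r$ exists and precedes the token to which it is charged. The set $S$ contains $h$, and it contains at least $p+1-\eps-R$ tokens other than $x_1$. By~\eqref{eq:bonus} and~\eqref{eq:S0},
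\[
\hv_{c+1}(S)\ge\hv(T_0)+\eps+(p+1-\eps-R)+(R-1)=\hv(T_0)+p.
\]

\paragraph{Part (b).}
By Lemma~\ref{lem:scores}(iii), $P_j<P_i+1$ throughout the stage, so all indices are good. The set $S'$ constructed in part (a) is therefore given by~\eqref{eq:good} if $p\ge1$, and by $(A_c)$ if $p=0$. If $h\notin S'$, then $S'+h$ is as required, because $s(h)\le\tau_{c+1}$.

Assume that $h\in S'$. Imagine an extra token of size $\tau_{c+1}$ that reaches $j$ just after the first phase, without changing her score. Let $z_1,\dots,z_{p+2}$ be the tokens of $Y$ and this extra token, in order of arrival. Then $z_1=y_1$ and $s(z_2)\ge\tau_c$.

We claim that, for $r\ge2$, agent $i$ holds at least $r-\eps$ tokens just after $z_r$ arrives. If $z_r$ arrives before the extra token, then $j$ holds $r$ tokens, and~\eqref{eq:count} applies with $a=1$. Otherwise $j$ holds at least $r-1$ actual tokens, and~\eqref{eq:count} applies with $a=0$ by Lemma~\ref{lem:scores}(iii). This proves the claim. No token allocated by that time is larger than $z_r$, so $s(x_{r-\eps})\le s(z_r)$. It follows that
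\[
S=S_0\cup\{x_2,\dots,x_{p+2-\eps}\}
\]
has size at most $s(T_0)+\sum_r s(z_r)=s(T_0)+s(Y)+\tau_{c+1}$. Also, $\hv_c(S)\ge\hv(T_0)+p+1$.

If $p\ge1$ or $\eps=0$, then $S'\subseteq S$, so $h\in S$. If $p=0$ and $\eps=1$, then $h\in S'$ forces $h=x_1$, and $x_1\in S_0$ by $(B_c)$. In both cases~\eqref{eq:bonus} gives $\hv_{c+1}(S)\ge\hv(T_0)+p+R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
Since $L_0=\emptyset$, statement $(A_0)$ holds with $S=\emptyset$, and $(B_0)$ holds with $S=\{h_i^0\}$. Assume $(A_c)$ and $(B_c)$, and let $T\subseteq M_j\cap L_{c+1}$. Lemma~\ref{lem:step} with $T_0=T\cap L_c$ and $Y=(T\setminus L_c)+h_j^{c+1}$ gives $(A_{c+1})$ and $(B_{c+1})$. So both statements hold for all $c$.

Now let $T\subseteq M_j$ be a nonempty set of real items, and let $g$ be an item of the highest class $c$ in $T$. Apply Lemma~\ref{lem:step}(a) with $T_0=T\cap L_c$ and $Y=T\setminus L_c$. We obtain $S\subseteq M_i$ with $s(S)\le s(T)$ and $\hv(S)\ge\hv(T-g)$. The size bound excludes dummy items from $S$. Therefore
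\[
v(S)\ge\hv(S)\ge\hv(T-g)\ge\frac1R\cdot v(T-g).
\]
If all values are powers of $R$, then $\hv=v$ and nothing is lost. The number of stages is at most linear in the input length, and each stage takes polynomial time.
\end{proof}

Algorithm~\ref{alg:third} uses only the order of the sizes. Its guarantee therefore holds even if each agent has her own unknown size function, provided that all these functions are nondecreasing along one known order of the items.

\section{Two Guarantees with Ratio One}\label{sec:size}

We now keep $\alpha=1$ and relax the other two parameters in turn. In this section items are classified by size. For an integer $u$, let
\[
C_u=\{g\in M:2^u\le s(g)<2^{u+1}\}.
\]
For a set $X$, write $X^u=X\cap C_u$ and $X^{<t}=\bigcup_{u<t}X^u$. Both algorithms divide each class almost evenly, and give the advantage in that class to the agents who are poorest so far.

\subsection{Doubled Budget}

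Algorithm~\ref{alg:double} is the algorithm of Biswas and Barman~\cite{BB18} for cardinality constraints, specialized to identical valuations. The categories are the size classes, taken in increasing order.

\begin{algorithm}[h]
\small
\caption{Oblivious EF1 with augmentation $2$.\label{alg:double}}
$M_i\leftarrow\emptyset$ for each agent $i$\;
\For{each nonempty class $C_u$, in increasing order of $u$}{
  List the agents by nondecreasing $v(M_i)$\;
  Going cyclically along this list, let each agent take a most valuable remaining item of $C_u$, until none is left\;
}
{\bf Output} $(M_1,\dots,M_n)$.
\end{algorithm}

\begin{theorem}\label{thm:double}
Algorithm~\ref{alg:double} computes, in polynomial time, a partition that is obliviously EF1 with augmentation~$2$. If all sizes are powers of two, the partition is obliviously EF1.
\end{theorem}

\begin{proof}
The running time is clear. Let $\hs(g)=2^u$ for $g\in C_u$, so that $\hs(g)\le s(g)<2\hs(g)$. Both claims follow if the partition is obliviously EF1 for the sizes $\hs$.

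Fix $i\ne j$ and $T\subseteq M_j$, and let $t_u=|T^u|$. Within one class, let $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ be the values taken by $i$ and by $j$, continued with zeros. We always have $a_q\ge b_{q+1}$ and $b_q\ge a_{q+1}$. If $i$ is listed before $j$, we also have $a_q\ge b_q$. Below, ``the best $t$ items'' of a set means all of them if there are fewer than $t$.

If $i$ is listed before $j$ in every class that meets $T$, let $S^u$ be the best $t_u$ items of $M_i^u$ for each $u$. Then $\hs(S)\le\hs(T)$ and $v(S)\ge v(T)$.

Otherwise, let $u^*$ be the highest class that meets $T$ and in which $j$ is listed before $i$. Let $g$ be a most valuable item of $T^{u^*}$. Let $S^u$ consist of the best
\[
t_u\ \text{ items if }u>u^*,\qquad t_u-1\ \text{ items if }u=u^*,\qquad t_u+1\ \text{ items if }u<u^*
\]
of $M_i^u$. Then $\hs(S)\le\hs(T)-2^{u^*}+\sum_{u<u^*}2^u\le\hs(T)$.

For $u>u^*$ we have $v(S^u)\ge v(T^u)$, by the choice of $u^*$. The inequalities $a_q\ge b_{q+1}$ give $v(S^{u^*})\ge v(T^{u^*}-g)$. For $u<u^*$ we compare the items that are left out:
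\[
v(M_i^u\setminus S)=\sum_{q\ge t_u+2}a_q\le\sum_{q\ge t_u+1}b_q\le v(M_j^u\setminus T).
\]
Since $j$ is listed before $i$ in class $u^*$, we have $v(M_i^{<u^*})\ge v(M_j^{<u^*})$. Subtracting the items left out gives $v(S^{<u^*})\ge v(T^{<u^*})$. Altogether, $v(S)\ge v(T-g)$.
\end{proof}

\subsection{Envy-Freeness up to Six Items}

With the true sizes, round robin is not enough: within a class, one agent may keep receiving items almost twice as large as another's. Algorithm~\ref{alg:six} balances sizes instead of cardinalities, by Graham's list scheduling~\cite{Gra66}.

\begin{algorithm}[h]
\small
\caption{Computing an obliviously EF6 partition.\label{alg:six}}
$M_i\leftarrow\emptyset$ for each agent $i$\;
\For{each nonempty class $C_u$, in increasing order of $u$}{
  Create $n$ empty \emph{lots}\;
  Scan $C_u$ by nonincreasing density, putting each item into a lot of smallest total size\;
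  List the lots by nonincreasing value, and the agents by nondecreasing $v(M_i)$\;
  Add the $q$-th lot to the part of the $q$-th agent, for each $q$\;
}
{\bf Output} $(M_1,\dots,M_n)$.
\end{algorithm}

\begin{theorem}\label{thm:six}
Algorithm~\ref{alg:six} computes an obliviously EF6 partition in polynomial time.
\end{theorem}

We use the usual Lagrangian relaxation of the knapsack problem. For a price $\rho\ge0$, the \emph{surplus} of a set $X$ is
\[
f_\rho(X)=\sum_{g\in X}\max\{v(g)-\rho\, s(g),0\}.
\]
Let $\ell_r(X)$ be the total size of the items in $X$ of density greater than $r$. Item by item, one checks that
\begin{equation}\label{eq:integral}
f_\rho(X)=\int_\rho^\infty\ell_r(X)\,dr=v(X)-\int_0^\rho\ell_r(X)\,dr.
\end{equation}
The two expressions give two ways to compare lots.

\begin{lemma}\label{lem:lots}
Let $A$ and $A'$ be lots of $C_u$, and let $\rho\ge0$.
\begin{itemize}
\item[(i)] $f_\rho(A)-f_\rho(A')\le v(A)-v(A')+\rho\,2^{u+1}$.
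\item[(ii)] Let $T\subseteq A$, and let $G$ consist of the two items of $T$ scanned first ($G=T$ if $|T|<2$). Then $f_\rho(T\setminus G)\le f_\rho(A')$.
\end{itemize}
\end{lemma}

\begin{proof}
At every point of the scan, the sizes of two lots differ by at most $2^{u+1}$. The items of density greater than $r$ form an initial segment of the scan, so $|\ell_r(A)-\ell_r(A')|\le2^{u+1}$ for all $r$. The second expression in~\eqref{eq:integral} now gives (i).

If $\ell_r(T\setminus G)>0$, then $G$ has two items, both of density greater than $r$ and of size at least $2^u$. Hence $\ell_r(T\setminus G)\le\ell_r(A)-2^{u+1}\le\ell_r(A')$. The first expression in~\eqref{eq:integral} gives (ii).
\end{proof}

Part (ii) costs two items, so we cannot use it in every class. The way in which lots are matched to agents lets us use it only once for a whole range of classes.

\begin{lemma}\label{lem:prefix}
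Let $i\ne j$, let $t$ be an integer, and let $T\subseteq M_j^{<t}$. There is $G\subseteq T$ with $|G|\le2$ such that
\[
f_\rho(T\setminus G)\le f_\rho(M_i^{<t})+\rho\,2^{t+1}\qquad\text{for all }\rho\ge0.
\]
\end{lemma}

\begin{proof}
Let $d_u=v(M_j^u)-v(M_i^u)$. By Lemma~\ref{lem:lots}(i),
\begin{equation}\label{eq:class}
f_\rho(T^u)\le f_\rho(M_i^u)+d_u+\rho\,2^{u+1}.
\end{equation}
Note that $\sum_{u<t}2^{u+1}\le2^{t+1}$. If $d_u\le0$ for all $u<t$, sum~\eqref{eq:class} and take $G=\emptyset$.

Otherwise, let $u^*$ be the largest $u<t$ with $d_u>0$. In class $u^*$ agent $j$ received a better lot than $i$, so she was not richer beforehand. That is, $\sum_{u<u^*}d_u\le0$. Consequently the sum of $d_u$ over all $u<t$ other than $u^*$ is at most $0$. Sum~\eqref{eq:class} over these classes, and add Lemma~\ref{lem:lots}(ii) applied to $T^{u^*}$.
\end{proof}

The last lemma converts a comparison of surpluses into an affordable set.

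\begin{lemma}\label{lem:round}
Let $X$ be a set of items, each of size at most $\theta$. Suppose that a set $U$ and a number $\Delta\ge0$ satisfy $f_\rho(U)\le f_\rho(X)+\rho\Delta$ for all $\rho\ge0$. If $B\ge s(U)+\Delta+\theta$, then there is $S\subseteq X$ with $s(S)\le B$ and $v(S)\ge v(U)$.
\end{lemma}

\begin{proof}
If $s(X)\le B$, take $S=X$ and use $\rho=0$. Otherwise, sort $X$ by nonincreasing density. Let $S$ be the longest initial segment of size at most $B$, and let $\rho$ be the density of the next item. Then $s(S)\ge B-\theta\ge s(U)+\Delta$, and
\[
v(S)=f_\rho(X)+\rho\,s(S)\ge f_\rho(U)+\rho\,s(U)\ge v(U).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
The running time is clear. Fix $i\ne j$ and $T\subseteq M_j$. We may assume that $|T|>6$. Let $C_t$ be the class of the fourth largest item of $T$, and let $E$ be the set of items of $T$ in higher classes. Thus $|E|\le3$. We will apply Lemma~\ref{lem:round} with
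\[
X=M_i^{<t+1},\qquad\theta=2\cdot2^t,\qquad B=s(T),\qquad U=T\setminus D,
\]
for a suitable set $D$ of at most six items.

\paragraph{Case 1: $|E|=3$.}
Lemma~\ref{lem:prefix}, applied to $T^{<t+1}$ with parameter $t+1$, gives a set $G$ of at most two items. With $D=E\cup G$, the surplus condition holds for $\Delta=4\cdot2^t$. Moreover, $s(D)\ge s(E)\ge6\cdot2^t=\Delta+\theta$.

\paragraph{Case 2: $|E|\le2$.}
Let $F$ consist of the $4-|E|\ge2$ items of $T^t$ scanned first; they exist by the choice of $t$. Lemma~\ref{lem:lots}(ii) gives $f_\rho(T^t\setminus F)\le f_\rho(M_i^t)$ for all $\rho\ge0$. Let $G$ be given by Lemma~\ref{lem:prefix} applied to $T^{<t}$. With $D=E\cup F\cup G$, the sum of the two inequalities is the surplus condition for $\Delta=2\cdot2^t$. Moreover, $s(D)\ge s(E\cup F)\ge4\cdot2^t=\Delta+\theta$.

\medskip
In both cases $|D|\le6$ and $B\ge s(U)+\Delta+\theta$. Lemma~\ref{lem:round} provides $S\subseteq M_i$ with $s(S)\le s(T)$ and $v(S)\ge v(T\setminus D)$.
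\end{proof}

\section{Limits of Oblivious Fairness}\label{sec:limits}

\subsection{Bounds on the Ratio and the Augmentation}

The instance of Table~\ref{tbl:hard} extends to a quantitative bound. Recall that $\varphi=(1+\sqrt5)/2$ satisfies $\varphi-1=1/\varphi$.

\begin{theorem}\label{thm:golden}
Let $n\ge2$.
\begin{itemize}
\item[(a)] For every $\alpha>1/\varphi$, some instance has no obliviously $\alpha$-EF1 partition.
\item[(b)] For every $\beta<\varphi$, some instance has no partition that is obliviously EF1 with augmentation $\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\beta=1$ in (a) and $\alpha=1$ in (b). We construct a set $Q=\{g_0,\dots,g_L\}$, with most valuable item $g_L$, that has two properties.
\begin{itemize}
\item[(1)] If $g\in Q$ and $S\subseteq Q-g$ satisfy $v(S)\ge\alpha\, v(g)$, then $s(S)>\beta\, s(g)$.
\item[(2)] $\alpha\cdot v(Q-g_L)>v(g_L)$.
\end{itemize}
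Given $Q$, add $n-1$ \emph{light} items of value $v(g_L)$ and size $\delta>0$. Choose $\delta$ so small that every item of $Q$ is larger than $2\beta\delta$, and that (1) holds with $\beta(s(g)+\delta)$ in place of $\beta\,s(g)$.

Suppose that a partition is obliviously $\alpha$-EF1 with augmentation $\beta$. Some agent, say agent $1$, has no light item. Nobody has two light items, since agent $1$ has no nonempty subset of size at most $2\beta\delta$. So every other agent has exactly one. If such an agent also held some $g\in Q$, then by (1) the set consisting of $g$ and her light item would violate the guarantee of agent $1$. Hence $M_1=Q$, and every other part is a single light item. By (2), the set $T=Q$ violates the guarantee of agent $2$.

It remains to construct $Q$. For (a), choose $x$ with $1/\varphi<x<\alpha$, and let
\[
v(g_p)=x^{L-p},\qquad s(g_p)=1+\frac{p}{L+1}.
\]
A subset of $Q-g_p$ of size at most $s(g_p)$ contains at most one item, of index less than $p$. Its value is at most $x\,v(g_p)<\alpha\,v(g_p)$, which gives (1). As $L$ grows, $v(Q-g_L)$ tends to $x/(1-x)>\varphi>1/\alpha$. So (2) holds for large $L$.

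For (b), choose $x$ with $\beta<x<\varphi$, and let $s(g_p)=x^p$. Let $v(g_p)=2^p$ for $p<L$, and $v(g_L)=2^L-3/2$, where $L\ge2$. Then $v(Q-g_L)=2^L-1$, which gives (2). For $p<L$, a subset of $Q-g_p$ of size at most $\beta x^p$ contains only items of index less than $p$, so its value is at most $2^p-1$. For $p=L$, the only subset of $Q-g_L$ worth at least $v(g_L)$ is $Q-g_L$ itself. The ratio of its size to $s(g_L)$ tends to $1/(x-1)>\varphi>\beta$. So (1) holds for large $L$.
\end{proof}

\subsection{Two Resources}

Suppose now that each item consumes two resources, such as time and space. Sizes are vectors in $\mathbb{R}^2_{>0}$, and the size inequality in Definition~\ref{def:oblivious} is required in both coordinates. None of our three guarantees survives, whatever the constant.

We use Beck's lower bound for Tusn\'ady's problem~\cite{Beck81}. It states that there is a constant $c>0$ such that, for arbitrarily large $m$, some set of $m$ points in the plane has the following property. Under every red-blue coloring, there is an axis-parallel rectangle in which the numbers of red and blue points differ by at least $c\log m$.

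\begin{theorem}\label{thm:two}
Consider two agents and two resources, and let $\beta\ge1$.
\begin{itemize}
\item[(a)] For every $\alpha>0$, some instance with three items has no partition that is obliviously $\alpha$-EF1 with augmentation $\beta$.
\item[(b)] For arbitrarily large $m$, there is an instance with $m$ items of value $1$ in which oblivious EF$k$ with augmentation $\beta$ requires $k\ge(c/4)\log m$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $K>2\beta$. Item $g_0$ has size $(1,1)$ and value $\alpha/2$. Items $g_1$ and $g_2$ have value $1$ and sizes $(K,1)$ and $(1,K)$. If $g_0$ and $g_1$ share a part, take $T=\{g_0,g_1\}$. The other agent has at most $g_2$, which is too large in the second coordinate, so she obtains value $0$. By symmetry, $g_0$ and $g_2$ cannot share a part either. So the parts are $\{g_0\}$ and $\{g_1,g_2\}$. Then $T=\{g_1,g_2\}$ requires value $\alpha$ from $g_0$, which is impossible.

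(b) Take Beck's point set, and replace each coordinate by its rank among the distinct values of that coordinate. Let $K>\beta m$, and turn the point $(a,b)$ into an item of size $(K^a,K^b)$ and value $1$. Consider a partition that is obliviously EF$k$ with augmentation $\beta$.

For integers $a$ and $b$, let $W$ be the set of items whose points lie in $(-\infty,a]\times(-\infty,b]$, and let $T=M_j\cap W$. The coordinates of $\beta\,s(T)$ are less than $K^{a+1}$ and $K^{b+1}$, respectively. So the set $S$ of Definition~\ref{def:oblivious} lies in $W$, and $|M_i\cap W|\ge|M_j\cap W|-k$. By symmetry, the two parts differ by at most $k$ points on every such quadrant. On these points, a rectangle is a signed sum of four quadrants. Hence $4k\ge c\log m$.
\end{proof}

\section{Conclusion and Future Directions}

For agents with identical additive valuations and a single resource, approximate envy-freeness between the agents does not require knowledge of the budgets. A loss is unavoidable, but it can be confined to a factor $3$ in value, a factor $2$ in budget, or six items. With two resources, none of these three losses can be bounded by a constant.

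We have not determined the optimal constants. The best ratio lies in $[1/3,1/\varphi]$, the best augmentation in $[\varphi,2]$, and the best number of removed items between $2$ and $6$. In particular, we do not know whether an obliviously EF2 partition always exists, or whether the ratio $1/2$ extends from two agents to any number. It is also open whether one partition can provide constant guarantees of all three kinds. Finally, the question makes sense for agents with different valuations, where it contains temporal fair division as a special case.

\end{document}
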